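\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\ER}{\mathcal G}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Qr}{Q^{\mathrm{ret}}_\alpha}
\newcommand{\Qc}{Q^{\mathrm{cci}}_\alpha}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{How Much Does Prior Knowledge Help?\\ Sharp Query Complexity Across the Phase Transition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

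\begin{document}
\maketitle

\begin{abstract}
Blum, Hsu, Rashtchian and Saless model test-time augmentation as the search for an $s$--$t$ path in a random graph, part of which is known in advance. They prove a phase transition: the search is expensive when the known part has only small components, and takes $O(1)$ queries when it is well above the giant component threshold. We determine the query complexity throughout this transition, for both of their retrieval oracles. Let $d$ and $\lambda$ be the average degrees of the true and the known graph. When a query returns a random neighbor, the complexity is $\Theta(\sqrt{(1-\lambda)n})$ below the critical window, $\Theta(n^{1/3})$ inside it, and $\Theta(1/(\lambda-1))$ above it. Outside the window we find the optimal success probability for every query budget, up to $o(1)$. When a query returns all edges leaving a known component, we give one asymptotic formula that covers the whole transition. For fixed $0<\lambda<1$ it replaces their lower bound $\Omega(\sqrt n/(d\log^2 n))$ by $\Theta(\sqrt n/(d\log d))$, with the exact constant. It also shows that $O(\log\log n)$ such queries suffice already at $\lambda=1-n^{-1/5}$, before any giant component exists.
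\end{abstract}

\section{Introduction}

A language model that answers a multi-step question draws on facts stored during pre-training and on facts fetched at test time. Blum, Hsu, Rashtchian and Saless~\cite{BHRS} proposed a graph model of this situation. They showed that the number of facts to be fetched drops from polynomial to constant as the stored facts become better connected. Their bounds concern the two ends of this transition, and their lower bound does not match any known algorithm. We prove matching upper and lower bounds across the transition, in most cases with the leading constant.

\subsection{Graph-theoretic Framework}

The true graph is $G^*\sim\ER(n,p)$. The algorithm knows a prior $G$, which contains each edge of $G^*$ independently with probability $\eta$. It must output an $s$--$t$ path of $G^*$. It can query a vertex and receive either one random neighbor (the \emph{retrieval oracle}) or all true edges leaving the component of $G$ that contains the vertex (the \emph{CCI oracle}). Write
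\[
d=np,\qquad \lambda=np\eta,\qquad \eps=|1-\lambda| .
\]
The phase transition of~\cite{BHRS} has two halves. For $d\ge1.5\log n$ and a subcritical prior, $\Omega(\sqrt n/(d\log^2n))$ CCI queries are necessary \cite[Theorem 3.4]{BHRS}. For $d>C_0\log n$ and $\eta>1/\log n$, where $C_0$ is a large constant, $O(1)$ retrieval queries suffice in expectation \cite[Claim 4.2, Theorem 4.3]{BHRS}. The second statement has $\lambda>C_0$.

\subsection{Main Results}\label{sec:results}

We assume throughout that $1.5\log n\le d=o(n)$ and $\lambda=O(1)$. For the CCI oracle we also assume $\lambda=\Omega(1)$, except in Remark~\ref{rem:small}. Fix $\alpha\in(0,1)$. Let $\Qr$ and $\Qc$ be the least positive numbers of queries with which some algorithm succeeds with probability at least $\alpha$, and put
\[
c_\alpha=2\sqrt{\log\tfrac1{1-\alpha}} .
\]

\begin{table}[h]
\centering
\caption{Query complexity of finding an $s$--$t$ path. The quantities $I,K,\Lambda$ are defined in \eqref{eq:K} and \eqref{eq:Lambda}. Each asymptotic equality holds when its right side tends to infinity. All algorithms are grounded, and all lower bounds also cover algorithms that guess edges.}
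\medskip
\begin{tabular}{lll}
\toprule
\textbf{Prior} & \textbf{Retrieval oracle} & \textbf{CCI oracle}\\
\midrule
fixed $0<\lambda<1$ & $\sim c_\alpha\sqrt{\eps n}$ & $\sim c_\alpha I\sqrt{\eps n}/(d\log d)$\\
$\lambda=1-\eps$, \ $\eps^3n\to\infty$ & $\sim c_\alpha\sqrt{\eps n}$ & $\sim c_\alpha K+\Lambda$\\
$\eps^3n=O(1)$ & $\Theta(n^{1/3})$ & $\Lambda+O(1)$\\
$\lambda=1+\eps$, \ $\eps^3n\to\infty$ & $\Theta(1/\eps)$ & $\Lambda+O(1)$\\
\midrule
\textbf{Reference} & Thms.~\ref{thm:retlower}, \ref{thm:retupper} & Thms.~\ref{thm:ccilower}, \ref{thm:cciupper}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The retrieval oracle.} We prove that $\Qr=\Theta(R)$, where
\begin{equation}\label{eq:R}
R=\begin{cases}\sqrt{\eps n}&\text{if }\lambda\le1-n^{-1/3},\\ n^{1/3}&\text{if }|\lambda-1|\le n^{-1/3},\\ 1/\eps&\text{if }\lambda\ge1+n^{-1/3}.\end{cases}
\end{equation}
The upper bound holds in the strong sense of~\cite{BHRS}: it has zero error, bounds the expected number of queries, and applies to all pairs $s,t$ at once. In particular, $O(1)$ queries suffice for every fixed $\lambda>1$.

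Outside the critical window we obtain the best success probability with $q$ queries, up to $o(1)$. Below the window it is $1-e^{-q^2/(4\eps n)}$. Above the window it is $\Pr[\Bin(q+2,\gamma)\ge2]$, where $\gamma>0$ solves $\gamma=1-e^{-\lambda\gamma}$.

\paragraph{The CCI oracle.} For $\lambda<1$ define
\begin{equation}\label{eq:K}
I=\lambda-1-\log\lambda,\qquad D=\frac d\eps,\qquad L=\frac{\log D}{I},\qquad W=\frac{\sqrt{\eps n}}d,\qquad K=\frac WL ,
\end{equation}
and let $K=0$ for $\lambda\ge1$. Note that $I=\Theta(\eps^2)$. Define also
\begin{equation}\label{eq:Lambda}
\Lambda=2\log_2\Big(1+\frac{\log m}{\log d}\Big),\qquad
m=\begin{cases}1+n&\text{if }\lambda\le1,\\ 1+\min\{n,1/\eps\}&\text{if }\lambda>1.\end{cases}
\end{equation}
Our main result (Corollary~\ref{cor:main}) is that $\Qc=\Theta(1+K+\Lambda)$, and that
\[
\Qc=(1+o(1))\,(c_\alpha K+\Lambda)\qquad\text{whenever }K+\Lambda\to\infty .
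\]
The term $\Lambda$ is the cost of moving from $s$ and $t$ to large components of the prior. Below the threshold, the search must then query components with about $c_\alpha W$ vertices in total, and $L$ is the largest average component size it can sustain.

For fixed $0<\lambda<1$, this improves the lower bound of~\cite{BHRS} by a factor of order $\log^2n/\log d$ and matches it with an algorithm. The formula also shows that the two oracles become efficient at different points. At $\lambda=1-n^{-1/5}$ one needs $\Theta(n^{2/5})$ retrieval queries but only $O(\log\log n)$ CCI queries. Consequently the hypothesis $\lambda<1$ of \cite[Theorem 3.4]{BHRS} has to be read as $\lambda\le1-\Omega(1)$, which is how its proof uses it.

\subsection{Related Work}

The model, the oracles and the idea of contracting the components of the prior are due to Blum et al.~\cite{BHRS}. Their lower bound builds on that of Alon, Gr{\o}nlund, J{\o}rgensen and Larsen~\cite{AGJL}, who showed that $\Omega(\sqrt n/d)$ vertex-incidence queries are needed without a prior. We follow~\cite{AGJL} in separating paths that are discovered from paths that are guessed. That paper also finds paths in expanders by visiting $O(\sqrt n)$ vertices, using random walks and the hitting estimate of~\cite{AFWZ}. Theorem~\ref{thm:expander} extends this approach to arbitrary priors. Bidirectional search without a prior has been analyzed on scale-free graphs~\cite{BN,CDDKLS} and from the viewpoint of instance optimality~\cite{HHRTT}.

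Near $\lambda=1$ the contracted graph is a rank-one random graph with heavy-tailed weights. Doubly exponential growth in such graphs, and the resulting $\log\log n$ distances, are well known~\cite{NR,HHZ}. So is the strategy of moving to the heaviest neighbor~\cite{ALPH}. These ideas give the term $\Lambda$, although distances alone give only half of it as a lower bound. Bounding the weight of connected sets of a given size is the greedy lattice animal problem~\cite{CGGK}, and Lemma~\ref{lem:animal} is a first-moment bound of this kind. Our main new tool is Lemma~\ref{lem:birthday}, a birthday bound with the sharp constant for algorithms that may query anywhere in the graph.

\section{Preliminaries}

We call the components of $G$ \emph{blocks}, and write $C(v)$ for the block of $v$. Let
\[
w=\max_C|C|,\qquad \sigma^2=\sum_C|C|^2,
\]
and let $\Delta$ be the maximum degree of $G$. The \emph{known graph} consists of $G$ and all edges returned so far. Its components are \emph{clusters}. An algorithm \emph{connects} when $s$ and $t$ lie in one cluster.

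We take $(s,t)$ to be a uniformly random pair of distinct vertices. By symmetry, a fixed pair has the same complexity. Algorithms know $n,p,\eta$, and only their queries are counted.

\subsection{Retrieving Relevant Knowledge}

Both definitions below are from~\cite{BHRS}.

\begin{definition}[Oracles]
On query $u$, the \emph{retrieval oracle} returns a uniformly random edge of $G^*$ at $u$, or $\bot$ if there is none. The \emph{CCI oracle} returns all edges of $G^*$ with exactly one endpoint in $C(u)$.
\end{definition}

\begin{definition}[Retrieval Friendliness]
An algorithm is \emph{grounded} if it outputs only edges of the known graph. For connected $G^*$, the pair $(G,G^*)$ is \emph{$q$-retrieval friendly} if a grounded algorithm finds an $s$--$t$ path for every $s,t$ with at most $q$ retrieval queries in expectation.
\end{definition}

\subsection{Random Graphs \& Asymptotic Notation}

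Logarithms are natural unless a base is shown. ``Whp'' means with probability $1-o(1)$, and $O_P,o_P,\Theta_P$ denote orders in probability. The prior is \emph{subcritical} or \emph{supercritical} if $\eps^3n\to\infty$ and $\lambda<1$ or $\lambda>1$, respectively. It is \emph{critical} if $\eps^3n=O(1)$. We pass to subsequences freely.

We generate the instance as $G^*=G\cup H$, where $G\sim\ER(n,\lambda/n)$ and $H\sim\ER(n,r)$ are independent and $1-p=(1-\lambda/n)(1-r)$. Thus $p-\lambda/n\le r\le p$.

\begin{fact}[{\cite[Theorem 1.1, Lemma 3.2, Appendices A and B]{JL}; \cite{Aldous,Bollobas,Luczak}}]\label{fact:blocks}
For a subcritical prior, $\sigma^2=(1+o_P(1))n/\eps$ and $w=o_P(\sigma)$. For a critical prior, $\sigma=\Theta_P(n^{2/3})$. For a supercritical prior, both $w$ and $\sigma$ equal $(1+o_P(1))\gamma n$, and $\gamma=\Theta(\eps)$. In all cases $n/\sigma=\Theta_P(R)$.
\end{fact}

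\begin{fact}\label{fact:gap}
Whp $\Delta=o(\log n)$, and each of $G^*$ and $H$ has the following properties. It is connected, all its degrees are $\Theta(d)$, and all nontrivial eigenvalues of its random walk have absolute value $O(d^{-1/2})$.
\end{fact}

The eigenvalue bound is \cite[Theorem 1.1]{HKP}. The remaining statements are standard, since $nr\ge1.4\log n$.

\section{Lower Bounds}

We first bound what one query can reveal. We then derive two birthday bounds and apply them to the two oracles. The first three statements hold for any fixed graph $G$, with $G^*=G\cup H$.

Consider an algorithm with $q\ge1$ queries. Let $\F_j$ be generated by $G,s,t$, the algorithm's coins and the first $j$ answers. Let $U_j$ be the block in which query $j$ is made. This query \emph{hits} a block $C$ if it returns an edge into $C$ and $C$ was not already in the cluster of $U_j$. Let $A_j$ be the set of blocks it hits, and draw an \emph{arc} $U_j\to C$ for each $C\in A_j$. The clusters are the components formed by the arcs, with directions ignored.

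Define the \emph{mass} of a block and the \emph{effort} of a query by
\[
x_C=\frac{|C|}\sigma,\qquad
b_j=\begin{cases}\sigma/n'&\text{for retrieval, where }n'=n-\Delta-2q>0,\\ p\sigma|U_j|&\text{for CCI.}\end{cases}
\]
Then $\sum_Cx_C^2=1$. If the algorithm stops early, the remaining steps have $b_j=0$ and $A_j=\emptyset$. We may assume that no block receives two CCI queries.

\begin{lemma}\label{lem:query}
For either oracle, the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item Given $\F_{j-1}$, each event $\{C\in A_j\}$ has probability at most $b_jx_C$. Distinct such events have nonpositive covariance.
\item The success probability exceeds the probability of connecting by at most $p$.
\end{enumerate}
For a retrieval query at $u$, call $v\ne u$ \emph{new} if $uv$ is not a known edge.
\begin{enumerate}[label=(\alph*),nosep,start=3]
\item Given $\F_{j-1}$, a new vertex that has never been queried is at least as likely to be returned as any other new vertex.
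\end{enumerate}
\end{lemma}

The proof is a switching argument, given in Appendix~\ref{app:query}.

\medskip\noindent\textbf{A Lower Bound for Any Prior.}
Put $A_{-1}=\{C(s)\}$ and $A_0=\{C(t)\}$.

\begin{proposition}\label{prop:any}
If the algorithm connects, then two of the sets $A_{-1},A_0,\dots,A_q$ share a block. Hence $q$ retrieval queries succeed with probability at most $\binom{q+2}2(\sigma/n')^2+p$.
\end{proposition}

\begin{proof}
Assume $C(s)\ne C(t)$ and take a path of arcs between them. Either an end of the path is the head of its arc, or an inner block is the head of both its arcs. In the second case the two arcs come from different queries. This proves the first claim. Given the past, each of the $q+2$ sets contains $C$ with probability at most $|C|/n'$. Sum over blocks and pairs of sets, and apply Lemma~\ref{lem:query}(b).
\end{proof}

\noindent\textbf{A Sharp Birthday Bound.}
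A query of effort $b$ adds mass about $b$ to its cluster. Two clusters that each receive effort $z/2$ should therefore meet with probability about $1-e^{-z^2/4}$. An algorithm could also grow clusters around large blocks far from $s$ and $t$, and pursue only those that grow quickly. The next lemma shows that this gains nothing.

\begin{lemma}\label{lem:birthday}
Fix $G$ and $s,t$ with $C(s)\ne C(t)$. Suppose that $b_j\le\beta$ and $\sum_jb_j\le B$ always, where $B\ge1$, $B\beta\to0$ and $B^5w/\sigma\to0$.
\begin{enumerate}[label=(\alph*),nosep]
\item There is a random variable $M$ with $\E M\le B^2$ such that, at all times, the queried blocks of each cluster can be partitioned into at most $M+1$ sets, each connected by arcs.
\item Let $z$ be a constant. Suppose that whp, at all times, the queries made in the current clusters of $s$ and $t$ have total effort at most $z+o(1)$. Then the algorithm connects with probability at most $1-e^{-z^2/4}+o(1)$.
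\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:birthday}. Let $\mathsf S(q)$ denote the best success probability with $q=q(n)$ retrieval queries.

\begin{theorem}\label{thm:retlower}
We have $\Qr=\Omega(R)$. Moreover,
\begin{equation}\label{eq:curve}
\mathsf S(q)\le o(1)+\begin{cases}1-\exp\big(-q^2/(4\eps n)\big)&\text{for a subcritical prior},\\ \Pr[\Bin(q+2,\gamma)\ge2]&\text{for a supercritical prior}.\end{cases}
\end{equation}
\end{theorem}

Appendix~\ref{app:retlower} deduces this from the two bounds above.

\medskip\noindent\textbf{The Stronger Oracle.}
The effort of a CCI query is proportional to the size of its block. For fixed $\lambda<1$, blocks of size $\Theta(\log n)$ are plentiful. However, the queried blocks that help to join $s$ and $t$ form only a few connected sets, by Lemma~\ref{lem:birthday}(a). We show that a large connected set has average block size at most $(1+o(1))L$.

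\begin{theorem}\label{thm:ccilower}
We have $\Qc\ge\Lambda-O(1)$. If $K+\Lambda\to\infty$, then $\Qc\ge(1-o(1))(c_\alpha K+\Lambda)$.
\end{theorem}

The proof is in Appendix~\ref{app:ccilower}.

\begin{remark}\label{rem:small}
The bound $\Qc=\Omega(\sqrt n/(d\log d))$ extends to all $0\le\lambda\le1/2$. Given a prior $G'$ with parameter $1/2$, thin it to a prior with parameter $\lambda$, and privately resample $H$ inside the blocks of $G'$. This produces an instance with parameter $\lambda$. One real query answers any of its queries, and any of its paths can be rerouted inside the blocks of $G'$ into a real path.
\end{remark}

\section{Upper Bounds: Optimal Test-Time Augmentation Algorithms}

\subsection{Two Random Walks for the Retrieval Oracle}

The algorithm \textsc{BiWalk} starts one walker at $s$ and one at $t$. In turn, each walker queries its current vertex and moves along the returned edge. The algorithm stops when it connects, and outputs a path of the known graph. Our first guarantee requires no randomness in either graph.

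\begin{theorem}\label{thm:expander}
Let $G^*$ be a connected graph whose random walk has stationary law $\pi$ and nontrivial eigenvalues in $[-\rho,\rho]$, where $\rho<1$. Let $G$ be any spanning subgraph, and put $\kappa=\sum_C\pi(C)^2$. Then $(G,G^*)$ is $O\big((\kappa^{-1/2}+\log n)/(1-\rho)\big)$-retrieval friendly for \textsc{BiWalk}.
\end{theorem}

The proof in Appendix~\ref{app:expander} counts the pairs of times at which the walkers occupy the same block. On random graphs we can remove the additive $\log n$ and match Theorem~\ref{thm:retlower}.

\begin{theorem}\label{thm:retupper}
The random pair $(G,G^*)$ is $O_P(R)$-retrieval friendly. For a subcritical or supercritical prior it is whp $O(R)$-retrieval friendly, and grounded algorithms attain the bound \eqref{eq:curve} up to $o(1)$.
\end{theorem}

See Appendix~\ref{app:retupper} for the proof.

\subsection{Searching Through Large Blocks for the CCI Oracle}

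A CCI query reveals many neighboring blocks, and their sizes can be read from the prior. For $\lambda\le1-n^{-1/4}$, our algorithm works from both $s$ and $t$ as follows.
\begin{enumerate}[nosep]
\item \textbf{Climb.} Move to larger and larger blocks, roughly squaring the size with each query, until the size is about $L$.
\item \textbf{Branch.} Run a breadth-first search among blocks of at least this size, until the queried blocks contain about $c_\alpha W/2$ vertices.
\item \textbf{Meet.} Look among the returned edges for a block adjacent to both searches.
\end{enumerate}
For larger $\lambda$, climbing and at most two more queries suffice. Appendix~\ref{app:cciupper} gives the exact thresholds and the analysis.

\begin{theorem}\label{thm:cciupper}
A grounded algorithm succeeds with probability at least $\alpha$ using $(c_\alpha+o(1))K+\Lambda+O(1)$ CCI queries.
\end{theorem}

Combining the four theorems on random graphs gives the results stated in Section~\ref{sec:results}.

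\begin{corollary}\label{cor:main}
We have $\Qr=\Theta(R)$ and $\Qc=\Theta(1+K+\Lambda)$. If $K=O(1)$, then $\Qc=\Lambda+O(1)$. If $K+\Lambda\to\infty$, then $\Qc=(1+o(1))(c_\alpha K+\Lambda)$. In particular, for fixed $0<\lambda<1$ and $d\log d=o(\sqrt n)$,
\[
\Qc=(c_\alpha+o(1))\,\frac{(\lambda-1-\log\lambda)\sqrt{1-\lambda}}{p\sqrt n\,\log(np)} .
\]
\end{corollary}

\section{Conclusion}

With random-neighbor retrieval, the order of the query complexity is $n/\sigma$ throughout the transition. A fixed subcritical prior therefore saves only the constant factor $\sqrt{1-\lambda}$. With component queries, the algorithm can choose which block to expand, so the tail of the block sizes matters as well. A fixed subcritical prior then beats the prior-free bound $\Omega(\sqrt n/d)$ of~\cite{AGJL} by a factor of order $\log d$, and the cost becomes doubly logarithmic before a giant component appears.

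\medskip\noindent\textbf{Limitations.} For the retrieval oracle in the critical window, we determine the order of the complexity but not its constant. For the CCI oracle with $\lambda\to0$, we prove only the lower bound of Remark~\ref{rem:small}. All results assume that the edges of the prior are correct.

\begin{thebibliography}{99}\small
\bibitem{ALPH} L. Adamic, R. Lukose, A. Puniyani and B. Huberman. Search in power-law networks. \emph{Phys. Rev. E} 64, 2001.
\bibitem{Aldous} D. Aldous. Brownian excursions, critical random graphs and the multiplicative coalescent. \emph{Ann. Probab.} 25, 1997.
\bibitem{AFWZ} N. Alon, U. Feige, A. Wigderson and D. Zuckerman. Derandomized graph products. \emph{Comput. Complexity} 5, 1995.
\bibitem{AGJL} N. Alon, A. Gr{\o}nlund, S. F. J{\o}rgensen and K. G. Larsen. Sublinear time shortest path in expander graphs. arXiv:2307.06113.
\bibitem{BHRS} A. Blum, D. Hsu, C. Rashtchian and D. Saless. Prior knowledge makes it possible: from sublinear graph algorithms to LLM test-time methods. \emph{AISTATS}, PMLR 300, 2026. Statement numbers refer to arXiv:2510.16609.
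\bibitem{Bollobas} B. Bollob\'as. The evolution of random graphs. \emph{Trans. Amer. Math. Soc.} 286, 1984.
\bibitem{BN} M. Borassi and E. Natale. KADABRA is an adaptive algorithm for betweenness via random approximation. arXiv:1604.08553.
\bibitem{CDDKLS} S. Cerf, B. Dayan, U. De Ambroggio, M. Kaufmann, J. Lengler and U. Schaller. Balanced bidirectional breadth-first search on scale-free networks. arXiv:2410.22186.
\bibitem{CGGK} J. T. Cox, A. Gandolfi, P. Griffin and H. Kesten. Greedy lattice animals I: upper bounds. \emph{Ann. Appl. Probab.} 3, 1993.
\bibitem{HHRTT} B. Haeupler, R. Hlad\'ik, V. Rozho\v n, R. Tarjan and J. T\v etek. Bidirectional Dijkstra's algorithm is instance-optimal. arXiv:2410.14638.
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{HKP} C. Hoffman, M. Kahle and E. Paquette. Spectral gaps of random graphs and applications. \emph{Int. Math. Res. Not.}, 2021. arXiv:1201.0425.
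\bibitem{Hofstad} R. van der Hofstad. \emph{Random Graphs and Complex Networks}, Vol.~1. Cambridge University Press, 2017.
\bibitem{HHZ} R. van der Hofstad, G. Hooghiemstra and D. Znamenski. Distances in random graphs with finite mean and infinite variance degrees. \emph{Electron. J. Probab.} 12, 2007.
\bibitem{JL} S. Janson and M. Luczak. Susceptibility in subcritical random graphs. \emph{J. Math. Phys.} 49, 2008. arXiv:0806.0252.
\bibitem{Luczak} T. {\L}uczak. Component behavior near the critical point of the random graph process. \emph{Random Structures Algorithms} 1, 1990.
\bibitem{NR} I. Norros and H. Reittu. On a conditionally Poissonian graph process. \emph{Adv. Appl. Probab.} 38, 2006.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:query}}\label{app:query}

\begin{proof}
\emph{CCI oracle.} Given the transcript, the vertex pairs joining two distinct unqueried blocks are independent edges with probability $r$. A previously queried block outside the cluster of $U_j$ has no edge to $U_j$. So the events $\{C\in A_j\}$ are conditionally independent, with probabilities at most $p|U_j||C|=b_jx_C$. This proves (a).

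\emph{Retrieval oracle.} Let $F$ be the known graph. The posterior probability that $G^*=J$ vanishes unless $J\supseteq F$. In that case it is proportional to $\Pr[G\cup H=J]\,\mathcal L(J)$. Here $\mathcal L(J)$ has one factor for each past query $u_i$: it is $1/\deg_J(u_i)$ if an edge was returned, and $\one\{\deg_J(u_i)=0\}$ otherwise. On graphs containing $F$, the function $\mathcal L$ depends only on the degrees of queried vertices and is nonincreasing in each.

Let $u$ be the next query, let $v,v'$ be new, and suppose $v'$ is unqueried. In each $J\supseteq F$ containing $uv$, exchange the status of the pairs $uv$ and $uv'$. This map is injective, and the image contains $F$ and $uv'$. It preserves $\Pr[G\cup H=J]$ and $\deg_J(u)$, and it raises the degree of no queried vertex. Summing over $J$ proves (c).

At least $n'$ vertices are new and unqueried. By (c), each new vertex is returned with probability at most $1/n'$. Every vertex outside the cluster of $u$ is new, and $|A_j|\le1$. This proves (a).

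\emph{Guessing.} Given the final transcript, a pair in different clusters is an edge with probability at most $r$. For CCI this follows from the first paragraph. For retrieval it holds because adding an edge does not increase $\mathcal L$. If the algorithm has not connected, its output must use such a pair. This proves (b).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:birthday}}\label{app:birthday}

\begin{proof}
Let $\xi=w/\sigma=\max_Cx_C$. Write $x(\cdot)$ for the total mass of a set of blocks, and put $Z_j=x(A_j)$. Lemma~\ref{lem:query}(a) and $\sum_Cx_C^2=1$ give
\begin{equation}\label{eq:moments}
\E[Z_j\mid\F_{j-1}]\le b_j,\qquad \Var(Z_j\mid\F_{j-1})\le b_j\sum_Cx_C^3\le b_j\xi .
\end{equation}
Let $X_j$ be the mass of all blocks hit by time $j$. Then $\E X_q\le B$.

\paragraph{A forest on the blocks.}
Call a hit a \emph{collision} if the block has been hit before, and let $M$ be the number of collisions. Then
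\[
\E M\le\E\sum_jb_jX_{j-1}\le B\,\E X_q\le B^2 .
\]
When query $j$ hits $C$ for the first time, make $U_j$ the parent of $C$. Until then $C$ was the root of a tree outside the cluster of $U_j$, so this maintains a forest. Every arc outside the forest is a collision. Hence each cluster is a union of at most $M+1$ trees. Every parent has been queried, so the queried blocks of a tree form a subtree. This proves (a).

\paragraph{Mass is bounded by effort.}
For a block $C$, let $J_C$ be the set of times $j$ at which, just before query $j$, the tree of $U_j$ has root $C$. The event $\{j\in J_C\}$ lies in $\F_{j-1}$. Thus
\[
Y_{C,j}=\sum_{i\le j,\ i\in J_C}\big(Z_i-\E[Z_i\mid\F_{i-1}]\big)
\]
is a martingale in $j$. Put $Y=\max_{C,j}|Y_{C,j}|$. The sets $J_C$ are disjoint, so Doob's inequality and \eqref{eq:moments} give
\[
\E Y^2\le4\sum_C\E Y_{C,q}^2\le4B\xi .
\]

Let $Z'_j$ be the mass of the proper descendants of the roots hit by query $j$. Each root is hit with conditional probability at most $b_j\xi$, and the non-roots have total mass $X_{j-1}$. Therefore $\E\sum_jZ'_j\le B^2\xi$.

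While $C$ is a root, its tree grows only at times $j\in J_C$, and then by mass at most $Z_j+Z'_j$. The queries at these times are made inside the tree. Sum over the trees of a cluster and use \eqref{eq:moments}. At all times, the mass of each cluster exceeds the effort of the queries made in it by at most
\[
(M+1)(\xi+Y)+\sum_jZ'_j=O_P\big(\sqrt{B^5\xi}\big)=o_P(1).
\]
Choose a deterministic $\zeta\to0$ that bounds this quantity whp.

\paragraph{The cumulative hazard.}
Let $\tau$ be the time at which the algorithm connects, with $\tau=\infty$ if it never does. Put $h_j=\Pr[\tau=j\mid\F_{j-1}]$. For $j<\tau$, let $a_j$ and $a'_j$ be $\zeta$ plus the effort spent in the clusters of $s$ and of $t$ at time $j$. Both sequences are nondecreasing. Whp they bound the masses of the two clusters and satisfy $a_j+a'_j\le z+o(1)$ throughout. Work on this event, and let $j\le\min(\tau,q)$.

If $U_j$ is in the cluster of $s$, then $h_j\le b_ja'_{j-1}$. When $j<\tau$, this is at most $a_ja'_j-a_{j-1}a'_{j-1}$. The cluster of $t$ is symmetric. If $U_j$ is in neither cluster, the query must hit both, so Lemma~\ref{lem:query}(a) gives $h_j\le b_j^2a_{j-1}a'_{j-1}$. Finally, $h_j=0$ for $j>\tau$. Hence $\max_jh_j=O(\beta)$, and telescoping gives
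\[
\sum_{j\le q}h_j\le\frac{(z+o(1))^2}4+O(\beta)+O(B\beta)=\frac{z^2}4+o(1).
\]
So $\Pi_j=\prod_{i\le j}(1-h_i)$ satisfies $\Pi_q\ge\theta$ whp, for some deterministic $\theta=e^{-z^2/4}-o(1)$.

Let $\nu$ be the last $j\le q$ with $\Pi_j\ge\theta$. This is a stopping time, since $\Pi_j$ is nonincreasing and $\F_{j-1}$-measurable. The process $\one\{\tau>j\}/\Pi_j$, stopped at $\nu$, is a martingale with mean $1$. Hence $\Pr[\tau>\nu]\ge\theta$. Since $\nu=q$ whp, (b) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:retlower}}\label{app:retlower}

\begin{proof}
We may assume $q=O(R)$, since the right side of \eqref{eq:curve} tends to $1$ when $q/R\to\infty$. Then $n'=(1-o(1))n$ whp. By Fact~\ref{fact:blocks}, there is a constant $a$ such that $\sigma/n'\le a/R$ with probability at least $1-\alpha/2$. Proposition~\ref{prop:any} bounds the success probability by $\alpha/2+3q^2a^2/R^2+p$. Hence $\Qr=\Omega(R)$.

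For a subcritical prior, assume $q/\sqrt{\eps n}\to z$. Whp $C(s)\ne C(t)$, $w/\sigma=o(1)$, and every query has effort $(1+o(1))/\sqrt{\eps n}$. The total effort is at most $z+o(1)$. Now apply Lemma~\ref{lem:birthday}(b) with $B=z+1$, and Lemma~\ref{lem:query}(b).

For a supercritical prior, consider the $q+2$ sets in Proposition~\ref{prop:any}. Given $G$, two of them share a block other than the largest with probability at most $(q+2)^2(\sigma^2-w^2)/n'^2=o_P(1)$. The number of sets that contain the largest block is stochastically dominated by $\Bin(q+2,w/n')$. We have $w/n'=(1+o_P(1))\gamma$ and $(q+2)\gamma=O(1)$. So this law is within $o_P(1)$ of $\Bin(q+2,\gamma)$ in total variation. Lemma~\ref{lem:query}(b) completes the proof.
\end{proof}

\subsection{Block Sizes}

Both CCI proofs use the following estimates, which follow by standard methods \cite[Chapters 3 and 4]{Hofstad}. Let $N_y$ be the number of vertices in blocks of size at least $y$.

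\begin{lemma}\label{lem:sizes}
Fix a vertex $v$. In (b) and (c), assume $\lambda\le1-n^{-1/4}$ and put $\bar w=4\log n/I$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\E\min(|C(v)|,y)=O(\sqrt y)$ for $1\le y\le m$.
\item $\Pr[|C(v)|>\bar w]=O(n^{-3})$, and $\E\big[|C(v)|e^{(1-\delta)I|C(v)|}\big]=O((\delta I)^{-1/2})$ for $1/\log n\le\delta\le1$.
\item For each $1\le y\le\log(\eps^3n)/(2I)$, with probability $1-O(n^{-1/10})$,
\[
N_y=\Omega\Big(\frac{n\,e^{-Iy}}{\sqrt y\,(1+Iy)}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The size $|C(v)|$ is stochastically dominated by the total progeny $T$ of a branching process with offspring law $\Bin(n,\lambda/n)$. The hitting time theorem gives $\Pr[T=k]=k^{-1}\Pr[\Bin(nk,\lambda/n)=k-1]$.

For (a), we may assume $\lambda\ge1$ by monotonicity. Then $\Pr[T=k]=O(k^{-3/2})$ and $\Pr[T=\infty]=O(\lambda-1)$. Since $m(\lambda-1)=O(1)$, the claim follows.

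For (b) and (c), put $f_k=(\lambda k)^{k-1}e^{-\lambda k}/k!$. Stirling's formula gives $f_k=\Theta(k^{-3/2}e^{-Ik})$. The formula for $T$ gives $\Pr[T=k]\le f_ke^{k/n}$. Since $1/n=o(I/\log n)$, summing over $k$ proves (b).

For $k\le\bar w$, the probability that $C(v)$ is a tree on $k$ vertices is
\[
\binom{n-1}{k-1}k^{k-2}\Big(\frac\lambda n\Big)^{k-1}\Big(1-\frac\lambda n\Big)^{k(n-k)+\binom k2-k+1}
=f_k\exp\Big(-\frac{\eps k^2}{2n}+O\Big(\frac kn+\frac{k^3}{n^2}\Big)\Big).
\]
This is $(1+o(1))f_k$, because $\eps\ge n^{-1/4}$. Summing over $\lceil y\rceil\le k\le\lceil y\rceil+y/(1+Iy)$ gives the bound in (c) for $\E N_y$.

Given $C(u)$, the graph outside it is a smaller random graph. So a vertex outside $C(u)$ lies in a block of size at least $y$ with conditional probability at most $\E N_y/n$. It follows that
\[
\Var N_y\le n\,\E\big[|C(v)|\one\{|C(v)|\ge y\}\big]\le\bar w\,\E N_y+O(1/n).
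\]
Finally, $\bar w/\E N_y=O(\log^{5/2}n/\sqrt{\eps^3n})=O(n^{-1/10})$. Chebyshev's inequality proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ccilower}}\label{app:ccilower}

Let $\Gamma$ be the graph obtained from $G^*$ by contracting every block. Given $G$, its edges are independent, and $CC'$ is an edge with probability at most $p|C||C'|$. For a threshold $y$, call a block \emph{small} if $|C|\le y$ and \emph{large} otherwise.

\begin{lemma}[Cost of climbing]\label{lem:climb}
Let $d^{10}\le y\le m^{1/10}$, and let $\ell$ be the largest integer with $d^{5\cdot2^\ell}\le y$. Whp an algorithm with $q\le\log n$ CCI queries either fails to connect or queries at least $2\ell$ small blocks.
\end{lemma}

\begin{proof}
Put $y_i=d^{5\cdot2^i-4}$, so that $y_0=d$ and $\sqrt{y_{i+1}}=d^2y_i$. Let $n_i$ be the total size of the blocks at distance $i$ from $C(s)$ in $\Gamma$. Lemma~\ref{lem:sizes}(a) gives $\Pr[n_0>y_0]=O(d^{-1/2})$.

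For $i<\ell$, condition on $G$ and on the layers up to $i$, and suppose $n_i\le y_i$. Each remaining block $C$ joins the next layer with probability at most $py_i|C|$. By Markov's inequality for $\min(n_{i+1},y_{i+1})$, the conditional probability that $n_{i+1}>y_{i+1}$ is at most
\[
\frac{py_i}{y_{i+1}}\sum_C|C|\min(|C|,y_{i+1}).
\]
This depends only on $G$, and its mean is $O(dy_i/\sqrt{y_{i+1}})=O(1/d)$. Since $\ell=O(\log\log n)=o(d)$, whp all blocks within distance $\ell$ of $C(s)$ are small. The same holds for $C(t)$.

Next consider $A_{-1}$, $A_0$ and those $A_j$ for which $U_j$ is small. Given the past, each contains $C$ with probability at most $dy|C|/n$. The squared sizes of the small blocks sum to at most $ny$. So two of these sets share a small block with probability at most $(q+2)^2d^2y^3/n=o(1)$.

Suppose that neither exceptional event occurs and that the algorithm connects. Take a path of arcs $C_0=C(s),\dots,C_h=C(t)$. Then $h\ge1$. Put $k=\min(\ell,h)$. The blocks $C_0,\dots,C_k$ are small, which rules out both $C_0\leftarrow C_1$ and $C_{i-1}\to C_i\leftarrow C_{i+1}$ for $0<i<k$. So the first $k$ arcs point away from $C(s)$. In the same way, the last $k$ arcs point away from $C(t)$. These two sets of arcs are disjoint, so $h\ge2k$ and $k=\ell$. Their tails are $2\ell$ distinct small queried blocks.
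\end{proof}

\begin{lemma}[Size of connected sets]\label{lem:animal}
Let $\lambda\le1-n^{-1/4}$ and $g=\log n/\log D$. Suppose that either $y=0$, or $y\ge1$ and $dy=D^{o(1)}$. Whp every connected set of $\Gamma$ with $j$ large and $j'$ small blocks contains at most
\[
L\big(j+o(1)(j+j')+5g\big)
\]
vertices. The $o(1)$ term is uniform in $j$ and $j'$.
\end{lemma}

\begin{proof}
Put $\delta=(\log D)^{-1/2}$, $\phi=\delta I$ and $\theta=(1-2\delta)I$. Let $\Psi$ and $\Psi'$ be the sums of $p|C|^2e^{(1-\delta)I|C|}$ over large and small blocks, respectively. Lemma~\ref{lem:sizes}(b) gives $\E\Psi=O(D\log^{1/4}D)$. So whp $\Psi\le D\log D$ and $w\le\bar w=4gL$. Fix such a $G$. If $y\ge1$, then $Iy=O(d^2y/D^2)=o(1)$, and so $\Psi'\le edy$. If $y=0$, there are no small blocks, and we omit the terms with $j'$.

Call a tree in $\Gamma$ \emph{pruned} if it has at least two blocks and all its leaves have size at least $1/\phi$. Write $\|T\|$ for the total size of the blocks of $T$. We bound $\E\sum_Te^{\theta\|T\|}$, where $T$ ranges over pruned trees with $j$ large and $j'$ small blocks. Let $h=j+j'$.

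On given blocks $C_1,\dots,C_h$, there are $(h-2)!/\prod_ia_i!$ trees with degrees $a_i+1$, where $\sum_ia_i=h-2$. Each lies in $\Gamma$ with probability at most $p^{h-1}\prod_i|C_i|^{a_i+1}$. Multiply by $\phi^{\sum_ia_i-(h-2)}=1$, and then drop the constraint on $\sum_ia_i$. The value $a_i=0$ is allowed only if $\phi|C_i|\ge1$. So the sum over $a_i$ contributes
\[
|C_i|e^{\theta|C_i|}\big(e^{\phi|C_i|}-\one\{\phi|C_i|<1\}\big)\le\phi|C_i|^2e^{(1-\delta)I|C_i|}.
\]
Summing over the choices of blocks gives
\[
\E\sum_Te^{\theta\|T\|}\le\frac{(h-2)!}{j!\,j'!}\,p^{h-1}\phi^{2-h}\Big(\frac\phi p\Big)^h\Psi^j(\Psi')^{j'}\le n\,(2\Psi)^j(2\Psi')^{j'} .
\]
Apply Markov's inequality and a union bound over $(j,j')$. Whp every pruned tree satisfies
\[
\theta\|T\|\le4\log n+j\log(2D\log D)+j'\log(2edy),
\]
and hence $\|T\|\le(1+o(1))L(4g+j)+o(L)j'$.

Given any connected set, take a spanning tree. Delete leaves of size less than $1/\phi$ until a pruned tree or a single block remains. A single block has size at most $4gL$, and each deletion removes at most $1/\phi=o(L)$ vertices. The lemma follows.
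\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ccilower}]
By Lemma~\ref{lem:query}(b) and $p=o(1)$, it suffices to bound the probability of connecting.

If $m^{1/10}<d^{10}$, then $\Lambda=O(1)$. Otherwise Lemma~\ref{lem:climb} applies with $y=m^{1/10}$, and $2\ell\ge\Lambda-O(1)$. This proves the first claim, and also the second when $K=o(\Lambda)$. It remains to treat $K\to\infty$ with $\Lambda=O(K)$.

\paragraph{Parameters.}
We have $K=\Theta(\sqrt{\eps^3n}/(D\log D))$. Since $K\to\infty$, this gives $\eps\ge n^{-1/5}$ and $\sqrt{\eps^3n}\ge n^{1/5}$. If $D\le n^{1/10}$, then $K=\Omega(n^{1/10}/\log n)$. Otherwise $g\le10$. Since $4/5\le g\le\log n$, in both cases
\begin{equation}\label{eq:g}
g^3=o(K).
\end{equation}

If $\Lambda=o(K)$, set $y=\ell=0$. If $\Lambda=\Theta(K)$, set $y=m^{1/K}$ and take $\ell$ from Lemma~\ref{lem:climb}. In this second case $\log m/\log d=2^{\Lambda/2}-1$ grows faster than $K$. So $d^{10}\le y\le m^{1/10}$ and $2\ell=\Lambda-O(\log K)$. Also $K=O(\log\log n)$ forces $D>n^{1/10}$, so $dy=D^{o(1)}$. In both cases $2\ell=\Lambda-o(K)$.

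Fix $0<z<c_\alpha$, and consider an algorithm with $q=2\ell+\lfloor zK\rfloor=O(K)$ queries. Stop it if it is about to query more than $\lfloor zK\rfloor$ large blocks. This never happens in the first case. In the second case it lowers the probability of connecting by $o(1)$, by Lemma~\ref{lem:climb}.

\paragraph{Applying the birthday bound.}
Whp $C(s)\ne C(t)$, $p\sigma=(1+o(1))/W$ and $w\le4gL$. Each query then has effort at most $\beta=O(g/K)$, and the total effort is at most $B=O(g)$. By \eqref{eq:g}, $B\beta\to0$. Also $w/\sigma=O(\log n/\sqrt{\eps^3n})$, so $B^5w/\sigma\to0$. Thus Lemma~\ref{lem:birthday} applies.

By part (a) of that lemma, the queried blocks in the clusters of $s$ and $t$ always form at most $2(M+1)=O_P(g^2)$ disjoint connected sets of $\Gamma$. By Lemma~\ref{lem:animal} and \eqref{eq:g}, their total size is whp at most
\[
L\big(zK+o(q)+10(M+1)g\big)=(z+o_P(1))W .
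\]
Their total effort is therefore at most $z+o_P(1)$. By part (b), the algorithm connects with probability at most $1-e^{-z^2/4}+o(1)$. Since $1-e^{-z^2/4}<\alpha$, we get $\Qc>q$ for large $n$. Let $z\uparrow c_\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:expander}}\label{app:expander}

\begin{proof}
Let $P$ be the transition matrix of the walk. Its spectral decomposition gives
\begin{equation}\label{eq:mix}
|P^a(u,v)-\pi(v)|\le\sqrt{\deg(v)/\deg(u)}\;\rho^a .
\end{equation}
So after $\lceil3\log n/(1-\rho)\rceil$ steps, each walker is within $n^{-3/2}/2$ of $\pi$ in total variation.

Let $X_1,\dots,X_k$ and $X'_1,\dots,X'_k$ be independent stationary walks. Let $Z$ count the pairs $(i,j)$ with $C(X_i)=C(X'_j)$, so that $\E Z=k^2\kappa$. Take an orthonormal eigenbasis $\varphi_0=1,\varphi_1,\dots$ of $P$ in $L^2(\pi)$, and expand
\[
\one\{C(u)=C(v)\}=\sum_{a,b}c_{ab}\,\varphi_a(u)\varphi_b(v).
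\]
Parseval's identity gives $\sum_{a,b}c_{ab}^2=\kappa$ and $\sum_ac_{a0}^2=\sum_C\pi(C)^3\le\kappa^{3/2}$.

The sums $\sum_i\varphi_a(X_i)$ are orthogonal for distinct $a$. Their second moments are $k^2$ for $a=0$ and at most $k\tau$ otherwise, where $\tau=(1+\rho)/(1-\rho)$. Hence
\[
\Pr[Z=0]\le\frac{\Var Z}{(\E Z)^2}\le\frac{2k^3\tau\kappa^{3/2}+k^2\tau^2\kappa}{k^4\kappa^2}<\frac12
\qquad\text{for }k=\lceil5\tau\kappa^{-1/2}\rceil .
\]
If $Z>0$, the algorithm connects. So from any positions of the walkers, it connects within $O(\tau(\kappa^{-1/2}+\log n))$ further queries with probability at least $1/4$. The bound on the expectation follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:retupper}}\label{app:retupper}

\begin{proof}
By Fact~\ref{fact:gap}, whp $\rho=O(d^{-1/2})$ and $\pi(v)=\Theta(1/n)$ for all $v$. Then $\kappa=\Theta(\sigma^2/n^2)$.

\paragraph{Retrieval friendliness.}
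Theorem~\ref{thm:expander} gives the bound $O(n/\sigma+\log n)$. By Fact~\ref{fact:blocks}, this proves the claim when $R\ge\log n$. Otherwise the prior is supercritical and $\gamma=\Omega(1/\log n)$.

Let $C_1$ be the largest block, with ties broken at random. Given its size $w$, it is a uniformly random set, independent of $H$. Let $P_H$ be the transition matrix on $H$. By \eqref{eq:mix}, whp all entries of $P_H^6$ are $O(\log^{-3}n)$. For each $u$, the quantity $P_H^6(u,C_1)$ is a sum of $w$ entries of a row, sampled without replacement, and has mean $w/n$. Chernoff bounds hold for such sums~\cite{Hoeffding}. So when $w=(1+o(1))\gamma n$,
\[
\Pr\big[P_H^6(u,C_1)\le w/(2n)\ \big|\ H,w\big]\le\exp(-\Omega(\gamma\log^3n))=o(1/n).
\]
The degrees in $G^*$ and $H$ are comparable, so $P\ge\Omega(1)P_H$ entrywise. Thus whp $P^6(u,C_1)=\Omega(\gamma)$ for all $u$. Each walker then reaches $C_1$ in $O(1/\gamma)=O(R)$ expected steps, and the algorithm connects once both have done so.

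For the success probabilities we may assume $q=\Theta(R)$. Larger $q$ follows by monotonicity, and for $q=o(R)$ the bound \eqref{eq:curve} is $o(1)$.

\paragraph{Subcritical prior.}
Let $q/\sqrt{\eps n}\to z$. Let $V_0$ be the set of vertices whose degree in $H$ is less than $d-d^{2/3}$. It is independent of $G$ and contains each vertex with probability $o(1)$. Hence $\sum_{v\in V_0}|C(v)|=o_P(\sigma^2)$. Since $G^*$ has $(1+o_P(1))nd/2$ edges, whp
\[
\kappa\ge\frac{1-o(1)}{n^2}\Big(\sigma^2-2\sum_{v\in V_0}|C(v)|\Big)=\frac{1-o(1)}{\eps n}.
\]
Also $\pi_{\max}:=\max_C\pi(C)=o(\sqrt\kappa)$ whp. Fix such graphs $G,G^*$.

After discarding $O(\log n)$ steps, we may treat the two walks as stationary, each with $k=(1/2-o(1))q$ vertices. Note that $k\sqrt\kappa=\Theta(1)$. Let $V_s$ be the union of the blocks visited by the first walk. Then
\[
\pi(V_s)\ge\sum_i\pi(C(X_i))-\sum_{i<j}\pi(C(X_i))\,\one\{C(X_i)=C(X_j)\}.
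\]
The first sum has mean $k\kappa$ and variance $O(k\kappa\pi_{\max})=o(k^2\kappa^2)$. For the second sum, use $\Pr[X_i,X_j\in C]\le\pi(C)^2+\rho^{j-i}\pi(C)$. Its mean is at most $k^2\kappa\pi_{\max}+k\kappa\rho/(1-\rho)=o(k\kappa)$. So $\pi(V_s)\ge(1-o(1))k\kappa$ whp.

We finish with the hitting estimate of~\cite{AFWZ}. If $f$ vanishes on $V_s$, then in $L^2(\pi)$,
\[
|\langle f,Pf\rangle|\le\rho\|f\|^2+(1-\rho)\langle f,1\rangle^2\le\big(1-(1-\rho)\pi(V_s)\big)\|f\|^2 .
\]
So the second walk avoids $V_s$ with probability at most $(1-(1-\rho)\pi(V_s))^{k-1}\le e^{-z^2/4}+o(1)$.

\paragraph{Supercritical prior.}
Here we move the walkers one after the other. Walk from $s$ until $s$ is in the cluster of $C_1$, and then do the same from $t$. At every query, all vertices of $C_1$ are new and unqueried. By Lemma~\ref{lem:query}(c), given the past and given that the answer is new, it lies in $C_1$ with probability at least $w/n$. Each of $s$ and $t$ lies in $C_1$ with conditional probability at least $(w-1)/n$. The algorithm has connected once two of these events occur.

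It remains to count the answers that are not new. Condition on graphs satisfying Fact~\ref{fact:gap}. By \eqref{eq:mix}, a walk revisits one of its own vertices at a given time $i\le q$ with probability at most
\[
\sum_{a=1}^q\max_uP^a(u,u)=O(q/n+\rho)=o(1).
\]
The second walker never queries a vertex of the first walk. So a vertex queried on a first visit has at most $\Delta+1=o(d)$ known edges, and the answer is new with probability $1-o(1)$. Hence there is an integer $q_0=o(q)$ such that whp at most $q_0$ answers are not new. Given a typical $G$, the success probability is at least
\[
\Pr\big[\Bin(q-q_0+2,(w-1)/n)\ge2\big]-o(1)=\Pr[\Bin(q+2,\gamma)\ge2]-o(1),
\]
where we used $q\gamma=O(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cciupper}}\label{app:cciupper}

\begin{proof}
Write $H=H_1\cup H_2\cup H_3$, where the three graphs are independent and have edge probabilities $r_1=r_2=r/\log d$ and $r_3=(1-o(1))p$. The algorithm can realize this splitting itself. When it first sees an edge between blocks, it samples from the conditional law which of the $H_i$ contain that edge. Climbing uses only $H_1$, branching only $H_2$, and meeting only $H_3$.

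\paragraph{Climbing.}
Let the target size be $1\le y\le\sqrt n$, with $y\le\eps^{-2}$ if $\lambda<1$. Put $y_0=1$ and $y_{i+1}=\min(dy_i^2,y)$. Then $y_i=\min(d^{2^i-1},y)$, so the target is reached after
\[
\lceil\log_2(1+\log y/\log d)\rceil=O(\log\log n)
\]
stages. By Lemma~\ref{lem:sizes}(c), whp $N_{y_i}=\Omega(n/\sqrt{y_i})$ at all stages. If $\lambda>1-n^{-1/4}$, we apply the lemma to a random subgraph of $G$ with parameter $1-n^{-1/4}$.

Start at $C(s)$. At stage $i$ the current block has size at least $y_i$. If its size is less than $y_{i+1}$, query it and move along an edge of $H_1$ to a block of size at least $y_{i+1}$. The relevant pairs of $H_1$ have not been examined, because earlier stages examined only pairs that touch a block of size less than $y_i$. So the stage fails with probability at most
\[
\exp(-r_1y_iN_{y_{i+1}})=\exp\big(-\Omega(\sqrt d/\log d)\big).
\]
Since $d\ge\log n$, whp all stages succeed. The same holds for the climb from $C(t)$. We combine the two sides by a union bound, so they need not be independent.

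\paragraph{The case $\lambda\ge1+n^{-1/4}$.}
Climb from both sides to size $m$, and query the two final blocks. Whp the largest block has size $w=\Omega(\eps n)$. Each final block equals it or has an $H_3$-edge to it, except with probability at most $e^{-r_3mw}=e^{-\Omega(d)}$. This uses $\Lambda+O(1)$ queries.

\paragraph{The case $|\lambda-1|<n^{-1/4}$.}
Climb from both sides to size $\sqrt n\le m^2$, and query one final block. The final blocks coincide or are joined in $H_3$, except with probability at most $e^{-r_3n}=o(1)$. Again this uses at most $\Lambda+O(1)$ queries.

\paragraph{The case $\lambda\le1-n^{-1/4}$.}
Fix $z>c_\alpha$ and define
\[
y^*=\frac1I\min\Big\{\log D-3\log\log D,\ \tfrac12\log(\eps^3n)\Big\},\qquad k=\Big\lceil\frac{zW}{2y^*}\Big\rceil .
\]
Then $\eps^2y^*\to\infty$. Call a block \emph{heavy} if its size is at least $y^*$. By Lemma~\ref{lem:sizes}, whp $w\le\bar w$ and $N_{y^*}=\Omega(\eps ne^{-Iy^*}/\log^{3/2}D)$. Since $e^{-Iy^*}\ge(\log^3D)/D$,
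\begin{equation}\label{eq:mu}
\mu:=r_1\eps^{-2}N_{y^*}=\Omega(\sqrt{\log D})\to\infty .
\end{equation}
We also have $\eps^2W=\sqrt{\eps^3n}/D$ and $e^{Iy^*}\le\min(D,\sqrt{\eps^3n})$. Hence $k=O(\sqrt{\eps^3n}\,e^{-Iy^*})$. Together with $\eps^3n\ge n^{1/4}$ and Fact~\ref{fact:blocks}, this gives whp
\begin{equation}\label{eq:room}
k\bar w=o(N_{y^*}),\qquad k\bar w^2=o(\sigma^2).
\end{equation}

Climb to size $\eps^{-2}$, and then take one more stage to a heavy block. By \eqref{eq:mu}, the extra stage fails with probability at most $e^{-\mu}$. The two climbs use at most $\Lambda+O(1)$ queries.

\emph{Branching.} On each side, start a queue with the heavy block just reached. Repeat the following $k$ times. Remove a block from the queue and query it. Then append two of its heavy $H_2$-neighbors that have never been in this queue, or as many as exist if there are fewer.

At most $2k+1$ blocks ever enter the queue. By \eqref{eq:room}, the other heavy blocks can always be split into two groups with at least $N_{y^*}/3$ vertices each. The pairs of $H_2$ between these groups and the current block have not been examined on this side. So each step appends two blocks with conditional probability at least $1-2e^{-\mu/3}$. The queue length thus dominates a $\pm1$ random walk that starts at $1$ and steps down with probability $o(1)$. Such a walk ever reaches $0$ with probability $o(1)$. Hence whp both sides complete all $k$ steps.

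\emph{Meeting.} Let $V_s$ and $V_t$ be the unions of the $k$ blocks queried while branching on the two sides. Each has at least $zW/2$ vertices, and they are independent of $H_3$. If they intersect, the algorithm has connected. Otherwise, consider the blocks outside $V_s\cup V_t$. Independently, each such block $C$ has $H_3$-edges to both sets with probability at least
\[
\big(1-e^{-r_3zW|C|/2}\big)^2=\Big(\frac{z^2}4+o(1)\Big)\frac{|C|^2}{\sigma^2}.
\]
Here we used $r_3W=(1+o(1))/\sigma$ and $w=o(\sigma)$. By \eqref{eq:room}, these lower bounds sum to $z^2/4+o(1)$. All such edges have been returned by the queries. So the algorithm connects with probability at least $1-e^{-z^2/4}-o(1)$, which exceeds $\alpha$ for large $n$.

\emph{Counting queries.} If the first term attains the minimum in $y^*$, then $y^*=(1-o(1))L$ and $2k\le(z+o(1))K+2$. Otherwise $\sqrt{\eps^3n}\le D$, so $W\le\eps^{-2}=o(y^*)$ and $k=1$. In total we use at most $(z+o(1))K+\Lambda+O(1)$ queries, and the additive constant does not depend on $z$. Letting $z\downarrow c_\alpha$ sufficiently slowly completes the proof.
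\end{proof}

\section{Future Directions}

In the critical window, several blocks have size comparable to $\sigma$, so Lemma~\ref{lem:birthday} does not apply. Querying a large block before either endpoint has reached it may then be useful. We do not know the optimal retrieval strategy there, or the limit of $\Qr/n^{1/3}$. A second question is how the two formulas change when the prior contains false edges and checking an edge costs a verifier query.

\end{document}
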